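# A Short Proof for Universal Randomized Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the performance guarantee of Kozat and Singer for randomized selection among $m$ strategies under a bounded loss, where the benchmark may change strategies at times chosen in hindsight. We derive the guarantee from one inequality for a shifted logarithm of the selection probabilities. The inequality is the same for every strategy at every time, so the proof needs no mixture over switching patterns, no coding bound, and no separate estimate at a switch. The bound for a fixed learning rate is obtained as stated, without an extra logarithmic term left by the original argument. The bound for the optimized learning rate is obtained as stated when the number of switches exceeds $2\epsilon$, where $\epsilon$ is a parameter of the algorithm. We show that it is false as stated when there are no switches, and prove a corrected form for all remaining cases.**

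***Index Terms*—Fixed share, individual sequences, randomized prediction, regret, switching.**

## I. Introduction

When no statistical model of a signal is available, a sequential decision rule can be judged against the best member of a comparison class on the sequence that actually occurs. Kozat and Singer [1] gave such a guarantee for a randomized rule competing with all ways of switching among finitely many algorithms. This correspondence gives a shorter, self-contained proof for the same rule.

Let $\{y[t]\}_{t\ge1}$ be an arbitrary real sequence. Before $y[t]$ is revealed, $m\ge2$ constituent algorithms supply estimates $\hat y_j[t]$. Their losses are $l_j[t]=l(y[t],\hat y_j[t])$, where $l$ is any function with values in $[0,A]$. A switching pattern $\boldsymbol t_{r,n}$ consists of times $1=t_0<t_1<\dots<t_{r+1}=n+1$, and an assignment $\boldsymbol a_{r+1}$ names an algorithm $a_i$ for each of the $r+1$ segments. The pair has loss

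$$\delta(n,\boldsymbol t_{r,n},\boldsymbol a_{r+1})=\sum_{i=1}^{r+1}\sum_{t=t_{i-1}}^{t_i-1}l_{a_i}[t].$$

For a randomized rule with output $\hat Y[t]$, we wish to bound the regret

$$R\triangleq\sum_{t=1}^nE\big[l(y[t],\hat Y[t])\big]-\delta(n,\boldsymbol t_{r,n},\boldsymbol a_{r+1}).$$

The proof in [1] forms a mixture over all patterns and assignments, evaluates it on the transition diagram of Willems [2], and imports a coding bound of Shamir and Merhav [3]. Shorter arguments are known for the fixed-share algorithm of Herbster and Warmuth [4], of which the rule in [1] is a version with a decreasing switching rate. One may keep a single path of a hidden Markov model, as Koolen and de Rooij do [5]. One may also telescope the logarithm of the weight of the benchmark's current algorithm [4], [6], [7], [8, Ch. 10]. The closest work is the telescoping proof of Cesa-Bianchi *et al.* [6, Lemma 1, Ths. 2 and 4], which is the simplest we know. It applies Hoeffding's lemma, carries two weight vectors (before and after sharing), and bounds their ratio in one way when the benchmark stays and in another when it switches. Applied here, it analyzes a slightly different sampling rule from the one listed in [1] and leaves an extra term of order $\ln n$. Further work is therefore needed to reach the stated theorem.

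We keep the telescoping but apply it to $\ln(w+\gamma)$ in place of $\ln w$. This potential has a bounded range, so no lower bound on the weights is needed. A single weight vector suffices, and switches need no estimate of their own. The saving in length over [6] is modest, since that proof is already short, but the result applies directly to the listed algorithm and is sharp enough to remove the extra term. Two ingredients are borrowed. A shifted logarithm was used by Buchbinder *et al.* [9] to design an update rule, whereas here it appears only in the analysis. Our estimate of the normalizing constant starts from the chord bound in Hoeffding's lemma [10], and the resulting constant is the logarithm of Specht's ratio [11]. We prove everything that we use.

Section II recalls the algorithm, states the theorem, and proves it. Section III gives an example showing that the optimized bound of [1] needs a correction.

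## II. Randomized Algorithm

The rule of [1] has parameters $\eta,\epsilon>0$. Its switching probability, written $W_{t-1}(t|s)$ there, does not depend on $s$ and equals

$$\alpha_t\triangleq\frac{t^{-1-\epsilon}}{\sum_{i\ge t}i^{-1-\epsilon}}.$$

**Algorithm**

**Step 1:** Set $w_j[1]=1/m$ for $j=1,\dots,m$.

**Step 2:** For $t=1,2,\dots$

**Step 2.1** Output $\hat Y[t]=\hat y_j[t]$ with probability $w_j[t]$.

**Step 2.2** Observe $y[t]$. If $t=1$, set $S[1,1,j]=e^{-\eta l_j[1]}/m$. Otherwise set

$$S[t,s,j]=(1-\alpha_t)\,S[t-1,s,j]\,e^{-\eta l_j[t]},\qquad s<t,$$

$$S[t,t,j]=\frac{\alpha_t}{m-1}\,e^{-\eta l_j[t]}\sum_{s<t}\sum_{z\ne j}S[t-1,s,z].$$

**Step 2.3** Let $w_j[t+1]$ be $\sum_{s\le t}S[t,s,j]$, normalized over $j$.

The listing in [1] has an empty sum at $t=1$, so we have used the initial value prescribed by [1, eq. (7)]. Also, the proof in [1] samples from $(1-\alpha_t)w_j[t]+\alpha_t(1-w_j[t])/(m-1)$, while its listing samples from $w_j[t]$. Our result covers both rules.

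*Theorem:* Let $C=r\ln n+(r+1)\ln m$. The following hold for every sequence, every loss with values in $[0,A]$, and all $n$, $0\le r\le n-1$, $\boldsymbol t_{r,n}$ and $\boldsymbol a_{r+1}$.

(a) For any $\eta,\epsilon>0$,

$$\frac Rn\le\frac{C}{\eta n}+\frac{\eta A^2}{8}+O\!\left(\frac{r+1}{n}\right),\tag{1}$$

where the implied constant depends only on $\eta$, $\epsilon$ and $A$.

(b) Put $C^*=C$ if $r>2\epsilon$, and $C^*=C+\epsilon\ln n+b$ otherwise, where $b$ is a constant depending only on $\epsilon$. For $\eta=\sqrt{8C^*/(A^2n)}$,

$$\frac Rn\le\sqrt{\frac{A^2C^*}{2n}}+O\!\left(\frac{r+1}{n}\right),\tag{2}$$

where the implied constant depends only on $\epsilon$, $A$ and $m$.

Part (a) is the first assertion of the theorem in [1]. For fixed $\epsilon$, the term $O(1/(\epsilon n))$ written there is contained in our remainder. Part (b) is the second assertion when $r>2\epsilon$, hence for every $r\ge1$ if $\epsilon<1/2$. The argument in [1] actually yields an additional $\epsilon\ln n$ next to $C$ for every $r$, which its statement omits. We retain that term only in (b) and only for $r\le2\epsilon$. Section III shows that it cannot be dropped when $r=0$. We do not decide whether it is needed for $1\le r\le2\epsilon$.

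*Proof of the Theorem:* Let $\beta_t=\alpha_t/(1-\alpha_t)=t^{-1-\epsilon}/\sum_{i>t}i^{-1-\epsilon}$. By comparison with integrals, the last sum lies between $(t+1)^{-\epsilon}/\epsilon$ and $t^{-\epsilon}/\epsilon$. Hence

$$\frac\epsilon t\le\beta_t\le\frac\epsilon t\Big(1+\frac1t\Big)^{\epsilon},\qquad B_n\triangleq\sum_{t=1}^n\beta_t=\epsilon\ln n+O(1).\tag{3}$$

Summing Step 2.2 over $s$ gives

$$w_j[t+1]=\frac1{N_t}\Big(w_j[t]+\beta_t\frac{1-w_j[t]}{m-1}\Big)e^{-\eta l_j[t]},\tag{4}$$

where $N_t$ normalizes the weights. This also holds at $t=1$, where the bracket does not depend on $j$. Define

$$x=\eta A,\qquad c=\frac{x}{1-e^{-x}},\qquad\kappa=c-1-\ln c\ge0,\qquad\gamma=\frac{\epsilon}{(m-1)xn}.$$

Fix $t\le n$. Let $L=\sum_jw_j[t]\,l_j[t]$ be the expected loss, and let $\rho_j[t]=\eta(L-l_j[t])$ be the scaled regret to algorithm $j$.

By convexity, $e^{-z}\le1-z/c$ on $[0,x]$. The terms of (4) containing $\beta_t$ contribute at most $\beta_t$ to $N_t$, so $N_t\le1-\eta L/c+\beta_t$. Using $cN_t\le e^{cN_t-1}$, we get

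$$N_t\le e^{\kappa+c\beta_t-\eta L}.\tag{5}$$

The key observation is that *the weight shared to $j$ is at least $\gamma$ times the scaled regret to $j$*. Regret to $j$ arises only when another algorithm is selected, so $\rho_j[t]\le x(1-w_j[t])$. Since $\beta_t\ge\epsilon/n$, it follows that $\beta_t(1-w_j[t])/(m-1)\ge\gamma\rho_j[t]$. Write $\rho=\rho_j[t]$. Then (4), (5) and the inequality $\rho e^\rho\ge e^\rho-1$, valid for all real $\rho$, give

$$e^{\kappa+c\beta_t}\,w_j[t+1]\ \ge\ (w_j[t]+\gamma\rho)\,e^\rho\ \ge\ (w_j[t]+\gamma)\,e^\rho-\gamma.$$

Add $\gamma$ to both sides, use $e^{\kappa+c\beta_t}\ge1$, and take logarithms. For every $j$ and every $t\le n$,

$$\rho_j[t]\le\ln\frac{w_j[t+1]+\gamma}{w_j[t]+\gamma}+\kappa+c\beta_t.\tag{6}$$

Now sum (6) over each segment, with $j=a_i$. Since weights lie in $[0,1]$, the logarithms telescope to at most $\ln(1+1/\gamma)$. On the first segment the initial weight is $1/m$, so they telescope to at most $\ln m$. Finally, $1+1/\gamma\le mn(1/n+x/\epsilon)$. Therefore

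$$\eta R\le C+r\ln\Big(\frac1n+\frac x\epsilon\Big)+n\kappa+cB_n.\tag{7}$$

It remains only to evaluate this explicit bound. With $h=x/2$ we have $c=he^h/\sinh h=h+h\coth h$, and so

$$\kappa=(h\coth h-1)+\ln\frac{\sinh h}{h}<\frac{h^2}3+\frac{h^2}6=\frac{x^2}8.\tag{8}$$

Here $h\cosh h<(1+h^2/3)\sinh h$ and $(\sinh h)/h<e^{h^2/6}$ follow by comparing power series. The coefficient inequalities are $2k\le2k(2k+1)/3$ and $6^kk!\le(2k+1)!$, both strict for $k\ge2$.

For (a), the inequality (8) is strict and $B_n$ grows logarithmically, so $n\kappa+cB_n\le nx^2/8+O(1)$. The second term of (7) is at most $r\ln(1+x/\epsilon)$. Dividing (7) by $\eta n$ proves (1).

For (b), choose $b=1+\sup_n(B_n-\epsilon\ln n)$. Now $x=\sqrt{8C^*/n}\ge1/n$, and the claim is $R\le Anx/4+O(r+1)$. Since $R\le An$, we may assume that $x\le4$ and that $n$ is large. With $K=1+1/\epsilon$, (7) and (8) give

$$R\le\frac{Anx}4+\frac{AD}{x},\qquad D\triangleq r\ln(Kx)+cB_n-(C^*-C).$$

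Note that $c\le1+x$, because $e^x\ge1+x$.

- If $r>\ln n$, then $cB_n\le K'r$ for a constant $K'$. Hence $D\le r\ln(Ke^{K'}x)\le Ke^{K'}rx$, which suffices.
- If $r\le\ln n$, then $x\le n^{-1/2+o(1)}$ uniformly in $r$. For large $n$ we thus have $Kx<1$ and $cB_n\le\epsilon\ln n+b$. When $r\le2\epsilon$, this gives $D\le0$ at once. When $r>2\epsilon$, put $r_0=\lfloor2\epsilon\rfloor+1\le r$. Then $D\le(\epsilon-r_0/2+o(1))\ln n$, which is negative for large $n$.

This proves (2).

The other sampling rule changes the expected loss at time $t$ by at most $A\alpha_t\le A\beta_t$. For that rule, (7) therefore holds with $c+x\le1+2x$ in place of $c$, and (a) and (b) follow in the same way. □

## III. Example and Conclusion

We show that (2) is false for $r=0$ if $C^*$ is replaced by $C$, for every fixed $\epsilon>0$. Take $m=2$, $A=1$, $l_1[t]=0$ and $l_2[t]=1$ for all $t$, and compare with algorithm 1. The learning rate prescribed in [1] is $\eta=\sqrt{8\ln2/n}$, and the bound stated there is $R\le\sqrt{n\ln(2)/2}+O(1)$.

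Write $u_t=w_2[t]$, so that $R=\sum_{t\le n}u_t$. Since $N_t\le1+\beta_t$, (4) gives

$$(1+\beta_t)e^\eta u_{t+1}\ge u_t+\beta_t(1-u_t).$$

For $t\ge\sqrt n$, both $\eta$ and $\beta_t$ are $O(n^{-1/2})$, and hence

$$\beta_t\le u_{t+1}-u_t+O(n^{-1/2})\,(u_t+u_{t+1}).$$

Summing over $\sqrt n\le t<n$ and using (3), we obtain

$$\frac\epsilon2\ln n-O(1)\le O(n^{-1/2})\,R.$$

Thus $R=\Omega(\sqrt n\,\ln n)$, which exceeds the stated bound for large $n$. The same holds for the other sampling rule, whose regret differs by $O(\ln n)$.

We have obtained the switching guarantee of [1] by summing the single inequality (6) over the segments of the benchmark. That inequality rests on the fact that the weight shared to an algorithm dominates a fixed multiple of the regret to it. The resulting cost of a switch is $\ln(1+(m-1)\eta An/\epsilon)$, which decreases with the learning rate. This is what allows the optimized bound to hold in its original form for $r>2\epsilon$.
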